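\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\md}[1]{\|#1\|_1}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
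\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bo}{\boldsymbol{0}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spd}{sp}

\title{Euclidean and Single-Peaked Dimensions\\ of Manhattan Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A profile of strict rankings is $d$-Manhattan (resp.\ $d$-Euclidean) if it arises from points in $\R^d$ when every voter sorts the alternatives by Manhattan (resp.\ Euclidean) distance. We ask how many dimensions the other standard models need to express all $d$-Manhattan profiles, and find that the answer is exponential in~$d$.

First, every $d$-Manhattan profile is $2^d$-Euclidean, whatever its size, and this is optimal up to one dimension. The lower bound comes from an exact result: the Condorcet cycle on $k$ alternatives is $d$-Manhattan if and only if $k\le 2^d$. Consequently, the smallest supermajority quota that prevents voting cycles on $d$-Manhattan profiles is $1-2^{-d}$, against $1-1/(d+1)$ on $d$-Euclidean ones. Under a $p$-norm, every dimension admits such a quota below one if and only if $p$ is $1$, $\infty$, or an even integer.

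Second, all profiles under a given norm are $D$-dimensional single-peaked, in the hereditary sense, if and only if its unit ball is a polytope with at most $2D$ facets. So $d$-Manhattan profiles need exactly $2^{d-1}$ axes in the worst case. The proof also gives a three-voter single-crossing profile that is not $2$-Manhattan. This answers two questions of Chen, N\"ollenburg, Simola, Villedieu, and Wallinger.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a spatial model of voting, the alternatives and the voters are points in $\R^d$, and
\begin{equation}
\text{every voter ranks the alternatives by increasing distance from her own position.}\tag{$\ast$}\label{eq:star}
\end{equation}
A profile of strict rankings is \emph{$d$-Euclidean} if it satisfies \eqref{eq:star} for the Euclidean distance, and \emph{$d$-Manhattan} if it does so for the Manhattan distance. Much of spatial voting theory assumes the former, although it has been argued that the latter better describes how people perceive political differences~\cite{HL}. A third, purely ordinal, model is multidimensional single-peakedness~\cite{BGS,ELP}. All three have a parameter called dimension. To carry a theorem from one model to another, one has to know how these parameters compare.

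The basic results suggest that they are close. Bogomolnaia and Laslier~\cite{BL} proved that $\min(n,m-1)$ Euclidean dimensions suffice for $n$ voters and $m$ alternatives. They used the Condorcet cycle, which on $k$ alternatives needs $k-1$ dimensions, to show that this is nearly optimal for strict rankings. Chen, N\"ollenburg, Simola, Villedieu, and Wallinger~\cite{CNSVW} proved the same upper bound for the Manhattan distance, and it holds for all $p$-norms~\cite{CNSVW,ZC}; see also~\cite{LVS}.

These bounds depend on the size of the profile, so they do not compare the models in a fixed dimension. In one direction the answer is known. Escoffier, Spanjaard, and Tydrichov\'a~\cite{EST} showed that at most $2^d$ alternatives are ranked last in a $d$-Manhattan profile, whereas the Euclidean plane has no such limit. Hence no Manhattan dimension covers all $2$-Euclidean profiles. In the other direction, some small $2$-Manhattan profiles are not $2$-Euclidean~\cite{CNSVW,EST}, but we know of no earlier bound on the Euclidean dimension of $d$-Manhattan profiles in terms of $d$ alone.

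A closely related question is which supermajorities are free of cycles. On $d$-Euclidean profiles, majorities of more than $d/(d+1)$ of the voters never cycle. This follows from Helly's theorem, and the same quota appears in Greenberg's equilibrium theorem~\cite{Gre}. For the Manhattan and Max planes, de Azevedo and Hennebelle~\cite{AH} recently used the bound on last-ranked alternatives to exclude cycles with majorities above $3/4$.

Finally, Chen et al.~\cite{CNSVW} proved that $d$-Manhattan profiles are $2^{d-1}$-dimensional single-peaked. They asked whether $d$ axes already suffice, and whether every single-crossing profile with three voters is $2$-Manhattan.

\paragraph{Our contribution.}
We show that, in each of these comparisons, $d$ Manhattan dimensions count as exponentially many. All results concern strict preferences. Table~\ref{tab:overview} gives a summary.

We first prove that every $d$-Manhattan profile is $2^d$-Euclidean (Theorem~\ref{thm:upper}). Thus, every ordinal property that holds in each fixed Euclidean dimension has a counterpart in each fixed Manhattan dimension.

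Our main construction shows that this exponential loss cannot be avoided: the Condorcet cycle on $k$ alternatives is $d$-Manhattan if and only if $k\le 2^d$ (Theorem~\ref{thm:cycle}). The profile that needs $k-1$ Euclidean dimensions therefore needs only $\lceil\log_2k\rceil$ Manhattan dimensions. In comparison, the results of~\cite{CNSVW} give cycles of length $d+1$, and of length $4$ in the plane. It follows that the worst-case Euclidean dimension of $d$-Manhattan profiles is $2^d-1$ or $2^d$. We do not decide between these two values, but for the model of linear utilities the answer is exactly $2^d$ (Corollary~\ref{cor:dim}). We also determine which simple games are acyclic on $d$-Manhattan profiles (Theorem~\ref{thm:nakamura}). In particular, the critical quota is $1-2^{-d}$. With ten issues, a quota of $91\%$ prevents cycles among Euclidean voters, while a quota of $99.9\%$ does not prevent them among Manhattan voters.

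Among the $p$-norms, only the Manhattan norm behaves in this way. For $p=\infty$ and for each even integer $p$, the cycle length and the Euclidean dimension grow at most linearly in~$d$. For all other $p>1$, both are unbounded in dimension $\lceil p\rceil+2$ (Theorem~\ref{thm:pnorm}).

For hereditary single-peakedness, the notion used in~\cite{CNSVW}, we settle the question for every norm. The number of axes needed is half the number of facets of the unit ball, and it is unbounded if the ball is not a polytope (Theorem~\ref{thm:spnorm}). So the bound $2^{d-1}$ is tight, and the first question of Chen et al.\ has a negative answer for every $d\ge3$. So does the second (Corollary~\ref{cor:questions}).

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Norm on $\R^d$ & Longest Condorcet cycle & Euclidean dimension & Axes\\
\midrule
$p=1$ & $2^d$ & $2^d-1$ or $2^d$ & $2^{d-1}$\\
$p=\infty$ & $2d$ & $2d-1$ or $2d$ & $d$\\
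$p=2$ & $d+1$ \cite{BL} & $d$ & $\infty$\\
$p=4,6,\dots$ & $\le(p-1)d+1$ & $\le(p-1)d+1$ & $\infty$\\
other $p$, if $d\ge\lceil p\rceil+2$ & $\infty$ & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{Worst cases over all strict profiles that embed under the $p$-norm in dimension $d\ge2$. The last column counts single-peaked axes; its two finite upper bounds are from~\cite{CNSVW}.}\label{tab:overview}
\end{table}

\paragraph{Paper structure.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:upper} turns Manhattan embeddings into Euclidean ones. Section~\ref{sec:cycles} constructs the long Condorcet cycles and derives their consequences. Section~\ref{sec:pnorms} treats the other $p$-norms, and Section~\ref{sec:sp} treats single-peakedness. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $[t]=\{1,\dots,t\}$ and take $\log$ to base two. Points are set in boldface, and $\bx[i]$ is the $i$th coordinate of $\bx$. A \emph{profile} consists of a finite set $\mathcal A$ of $m$ alternatives, a finite set $\mathcal V$ of $n$ voters, and a strict linear order $\succ_v$ on $\mathcal A$ for each voter~$v$.

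\paragraph{Embeddings.}
A norm on $\R^d$ is \emph{polyhedral} if its unit ball is a polytope. It can then be written as
\begin{equation}\label{eq:poly}
\|\bx\|=\max_{\bu\in U}\ip{\bu}{\bx},
\end{equation}
where $U=-U$ contains one vector for each facet. For the Manhattan norm $\md{\cdot}$ we have $U=\{-1,1\}^d$. For the Max norm $\|\cdot\|_\infty$, the set $U$ consists of the $2d$ signed unit vectors.

\begin{definition}[Embeddings and linear profiles]
An \emph{embedding} of a profile under a norm on $\R^d$ assigns a point $\ba$ to each alternative $a$ and a point $\bv$ to each voter $v$ such that
\[
a\succ_v b\iff\|\ba-\bv\|<\|\bb-\bv\|.
\]
The profile is \emph{$d$-Manhattan}, \emph{$d$-Euclidean}, or \emph{$d$-Max} if it has an embedding in $\R^d$ under the $1$-, $2$-, or $\infty$-norm, respectively. It is \emph{$r$-linear} if there are vectors $\bp_v,\bq_a\in\R^r$ such that $a\succ_v b$ if and only if $\ip{\bp_v}{\bq_a}<\ip{\bp_v}{\bq_b}$.
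\end{definition}

The following relation is standard.

\begin{observation}\label{obs:linear}
Every $r$-linear profile is $r$-Euclidean, and every $r$-Euclidean profile is $(r+1)$-linear.
\end{observation}

\begin{proof}
For the first part, place $a$ at $\bq_a$ and $v$ at $-L\bp_v$. The squared distance is $L^2\|\bp_v\|_2^2+2L\ip{\bp_v}{\bq_a}+\|\bq_a\|_2^2$, and for large $L$ the middle term decides every comparison. For the second part, take $\bp_v=(-2\bv,1)$ and $\bq_a=(\ba,\|\ba\|_2^2)$.
\end{proof}

\paragraph{Cycles.}
For $0\le q<1$, the \emph{$q$-majority relation} contains the pair $(a,b)$ if more than $qn$ voters prefer $a$ to~$b$.

\begin{definition}[Condorcet cycles]
For $k\ge2$, the \emph{Condorcet cycle} $\C_k$ has alternatives $a_1,\dots,a_k$ and, for each $i\in[k]$, a voter
\[
v_i\colon\quad a_{i+1}\succ\dots\succ a_k\succ a_1\succ\dots\succ a_i .
\]
The profile $\C_k^+$ has one more alternative $z$, which every voter ranks last.
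\end{definition}

Reading indices modulo $k$, we call $a_i\to a_{i+1}$ a \emph{step} and say that $v_i$ \emph{owns} it. To embed $\C_k$, it suffices that the distance from each voter strictly increases along every step that she does not own. The $q$-majority relation of $\C_k$ has a cycle whenever $q<1-1/k$. Deleting $a_k$ and $v_k$ from $\C_k$ leaves $\C_{k-1}$. Finally, an embedding of $\C_k$ extends to $\C_k^+$ by placing $z$ far away.

The next lemma is a linear form of the lower bound of Bogomolnaia and Laslier~\cite{BL}.

\begin{lemma}\label{lem:rank}
If $\C_k^+$ is $r$-linear, then $r\ge k$. If $\C_k$ is $r$-Euclidean, then $r\ge k-1$.
\end{lemma}

\begin{proof}
We show that the voter vectors $\bp_1,\dots,\bp_k$ are linearly independent. Suppose that $\sum_i\lambda_i\bp_i=\bo$ is a non-trivial relation. Since $\ip{\bp_i}{\bq_z-\bq_{a_1}}>0$ for all $i$, both signs occur among the $\lambda_i$. Put
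\[
\bp=\sum_{\lambda_i>0}\lambda_i\bp_i=\sum_{\lambda_i<0}|\lambda_i|\bp_i .
\]
For each $j$, one of these two sums omits $\bp_j$, so $\ip{\bp}{\bq_{a_{j+1}}-\bq_{a_j}}>0$. Summing over $j$ gives $0>0$, a contradiction. The second statement follows from the first by Observation~\ref{obs:linear}.
\end{proof}

\section{Euclidean Embedding Existence for Manhattan Profiles}\label{sec:upper}

The upper bound is short. The idea is to replace the maximum in \eqref{eq:poly} by a sum of exponentials, in which the voter and the alternative separate. This device is familiar from tropical geometry~\cite{DSS}, and a similar rescaling turns orthants into half-spaces~\cite{PT}.

\begin{theorem}\label{thm:upper}
A profile that embeds under a polyhedral norm with $F$ facets is $F$-linear, and hence $F$-Euclidean. In particular, every $d$-Manhattan profile is $2^d$-Euclidean and every $d$-Max profile is $2d$-Euclidean.
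\end{theorem}

\begin{proof}
Since the preferences are strict, there is a $\gamma>0$ such that $\|\bb-\bv\|\ge\|\ba-\bv\|+\gamma$ whenever $a\succ_v b$. Choose $T>0$ with $\exp(T\gamma)>F$, and define
\[
\bp_v=\bigl(\exp(-T\ip{\bu}{\bv})\bigr)_{\bu\in U},\qquad
\bq_a=\bigl(\exp(T\ip{\bu}{\ba})\bigr)_{\bu\in U}.
\]
Then $\ip{\bp_v}{\bq_a}$ is a sum of $F$ positive terms, the largest of which is $\exp(T\|\ba-\bv\|)$. So $a\succ_v b$ implies
\[
\ip{\bp_v}{\bq_a}\le F\exp(T\|\ba-\bv\|)<\exp(T\|\bb-\bv\|)\le\ip{\bp_v}{\bq_b}.
\]
Thus the profile is $F$-linear, and Observation~\ref{obs:linear} applies.
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} fails if indifferences are allowed and must be represented by equal distances. In the Manhattan plane, put alternative $j\in[m]$ at $(j,-j)$ and voter $i\in[m-1]$ at $(0,-i)$. Voter $i$ is indifferent among $1,\dots,i$ and prefers them to $i+1$. In any linear representation, the vectors $\bq_j-\bq_1$ with $j\ge2$ are therefore linearly independent. By the lifting in Observation~\ref{obs:linear}, at least $m-2$ Euclidean dimensions are needed.
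\end{remark}

\section{Longest $d$-Manhattan Condorcet Cycles}\label{sec:cycles}

By Theorem~\ref{thm:upper} and Lemma~\ref{lem:rank}, a $d$-Manhattan Condorcet cycle has at most $2^d$ alternatives. In this section we attain this bound.

\begin{theorem}\label{thm:cycle}
For all $d\ge1$ and $k\ge2$, the Condorcet cycle $\C_k$ is $d$-Manhattan if and only if $k\le2^d$.
\end{theorem}

The proof has two parts. We first build a path of alternatives, called a flat chain, whose length more than doubles with each new dimension. We then spend the last dimension on joining two such paths into a cycle.

\subsection{Doubling Flat Chains}

Let $s(\bx)$ denote the sum of the coordinates of $\bx$, and let $\be=(1/d,\dots,1/d)\in\R^d$. We repeatedly use that
\begin{equation}\label{eq:far}
\md{\bx+t\be}=t+s(\bx)\qquad\text{whenever } t\ge d\|\bx\|_\infty ,
\end{equation}
which holds because all coordinates of $\bx+t\be$ are then non-negative.

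\begin{definition}[Flat chains]
A \emph{flat $r$-chain} in $\R^d$ consists of alternatives $\ba_0,\dots,\ba_r$ with $s(\ba_j)=0$ for all $j$, and voters $\bv_1,\dots,\bv_r$, such that the distances $D_i(j)=\md{\bv_i-\ba_j}$ satisfy, for every $i\in[r]$,
\begin{enumerate}
\item[(C1)] $D_i(j-1)\le D_i(j)$ for all $j\in[r]\setminus\{i\}$, and
\item[(C2)] $D_i(r)<D_i(0)$.
\end{enumerate}
We say that $\bv_i$ \emph{owns} the step $\ba_{i-1}\to\ba_i$.
\end{definition}

So every voter prefers the end of the chain to its start, although only the owner of a step gains from that step. Seen from far away in direction $\pm\be$, all alternatives of the chain are equally distant, by \eqref{eq:far}. We can therefore place two copies of a chain so that the voters of each copy see the other copy as a single alternative. One extra coordinate lets each voter choose where to rank it.

\begin{lemma}\label{lem:copies}
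Let $X\subset\R^d$ be a finite set on which $s$ vanishes, let $\bv\in\R^d$, and let $g>|s(\bv)|$. Put $h=(g-s(\bv))/2$ and $K=2L-h$, and define points of $\R^{d+1}$ by
\[
\hat\bx=(\bx+L\be,\,-L)\quad\text{for }\bx\in X,\qquad \tilde\bv=(\bv+L\be,\,L-h).
\]
For all sufficiently large $L$, the last coordinate of $\tilde\bv$ lies in $(-L,L)$, and every $\bx\in X$ satisfies
\[
\md{\tilde\bv-\hat\bx}=K+\md{\bv-\bx}\qquad\text{and}\qquad\md{\tilde\bv-(-\hat\bx)}=K+g .
\]
\end{lemma}

\begin{proof}
We have $0<h<2L$ for large $L$. The first identity follows from $\tilde\bv-\hat\bx=(\bv-\bx,2L-h)$. By \eqref{eq:far}, the vector $\tilde\bv+\hat\bx=(\bv+\bx+2L\be,-h)$ has norm $2L+s(\bv)+h=K+g$.
\end{proof}

For a voter $\bv_i$ of a flat chain, every $g>D_i(r)$ is admissible in Lemma~\ref{lem:copies}, because $D_i(r)\ge|s(\bv_i-\ba_r)|=|s(\bv_i)|$.

Two copies of an $r$-chain and the step between them give $2r+1$ steps. To reach the exact bound we need one step more. It comes from returning almost to the start.

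\begin{observation}\label{obs:back}
Let $\bx,\by$ be points, and let $W$ be a finite set of points that are strictly closer to $\by$ than to $\bx$. For all sufficiently small $\lambda>0$, the point $\bz=(1-\lambda)\bx+\lambda\by$ satisfies
\[
\md{\bw-\by}<\md{\bw-\bz}<\md{\bw-\bx}\qquad\text{for all }\bw\in W.
\]
\end{observation}

\begin{proof}
The first inequality holds by continuity and the second by convexity of the norm.
\end{proof}

\begin{lemma}\label{lem:double}
If $\R^d$ contains a flat $r$-chain, then $\R^{d+1}$ contains a flat $(2r+2)$-chain.
\end{lemma}

\begin{proof}
For each $i\in[r]$, choose $g_i$ with $D_i(r)<g_i<D_i(0)$. Apply Lemma~\ref{lem:copies} to $X=\{\ba_0,\dots,\ba_r\}$ and each pair $(\bv_i,g_i)$, with a common large $L>2d\max_j\|\ba_j\|_\infty$. This gives points $\tilde\bv_i$ and constants $K_i$. The new alternatives are, in this order,
\[
\hat\ba_0,\dots,\hat\ba_r,\quad-\hat\ba_0,\dots,-\hat\ba_r,\quad\bz=(1-\lambda)\hat\ba_0-\lambda\hat\ba_r ,
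\]
where $\lambda\in(0,1/4)$ is chosen below. All of them have coordinate sum zero.

Let $\bw=(-L\be/2,\,L/2)$. The following table lists the $2r+2$ new voters. The distances come from Lemma~\ref{lem:copies} and \eqref{eq:far}.
\[
\begin{array}{cccc}
\toprule
\text{voter}&\text{owns}&\text{distance to }\hat\ba_j&\text{distance to }-\hat\ba_j\\
\midrule
\tilde\bv_i&\hat\ba_{i-1}\to\hat\ba_i&K_i+D_i(j)&K_i+g_i\\
\bw&\hat\ba_r\to-\hat\ba_0&3L&L\\
-\tilde\bv_i&-\hat\ba_{i-1}\to-\hat\ba_i&K_i+g_i&K_i+D_i(j)\\
\bo&-\hat\ba_r\to\bz&2L&2L\\
\bottomrule
\end{array}
\]
On the steps inside a copy, (C1) is inherited from the old chain or holds with equality. On the step $\hat\ba_r\to-\hat\ba_0$, it holds because $D_i(r)<g_i<D_i(0)$.

It remains to check the last step and (C2). By the table, every voter other than $\bo$ is strictly closer to $-\hat\ba_r$ than to $\hat\ba_0$. For these voters and small $\lambda$, Observation~\ref{obs:back} gives both (C1) on the last step and (C2). The voter $\bo$ owns the last step, so she only needs (C2). We have
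\[
\bz=\bigl((1-\lambda)\ba_0-\lambda\ba_r+(1-2\lambda)L\be,\ -(1-2\lambda)L\bigr),
\]
and \eqref{eq:far} gives $\md{\bz}=2(1-2\lambda)L<2L$, as required.
\end{proof}

\subsection{Closing the Cycle}

We again take two opposite copies of a chain, but now each copy gets its own returning point. The alternatives no longer need to lie in a hyperplane. We use this freedom to break all ties and to make room for four new voters.

\begin{lemma}\label{lem:close}
If $\R^d$ contains a flat $r$-chain, then $\C_{2r+4}$ is $(d+1)$-Manhattan.
\end{lemma}

\begin{proof}
By (C2) and Observation~\ref{obs:back}, there are a point $\by$ on the segment from $\ba_0$ to $\ba_r$ and numbers $g_i$ such that
\begin{equation}\label{eq:gaps}
D_i(r)<\md{\bv_i-\by}<g_i<D_i(0)\qquad\text{for all } i\in[r].
\end{equation}
Apply Lemma~\ref{lem:copies} to $X=\{\ba_0,\dots,\ba_r,\by\}$ and each pair $(\bv_i,g_i)$, with a common large $L>2d\max_j\|\ba_j\|_\infty$. Fix numbers $2=\beta_0<\beta_1<\dots<\beta_r<3$. For a small $\eta\in(0,L/4)$, define
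\[
\bb_j=(\ba_j+L\be,\ -L-\beta_j\eta),\qquad
\bc=(\by+(L+2\eta)\be,\ -L-\eta).
\]
These are perturbations of $\hat\ba_j$ and $\hat\by$. The alternatives are, in cyclic order,
\[
\bb_0,\dots,\bb_r,\ \bc,\ -\bb_0,\dots,-\bb_r,\ -\bc .
\]
The voters are $\tilde\bv_1,\dots,\tilde\bv_r$, the points $\bu=(2L\be,\,L+\eta)$ and $\bw=(-L\be/2,\,L/2)$, and the negatives of all these points. Lemma~\ref{lem:copies} and \eqref{eq:far} give the following distances, where $|\theta_i|\le\md{\bc-\hat\by}=3\eta$.
\[
\begin{array}{ccccc}
\toprule
&\bb_j&\bc&-\bb_j&-\bc\\
\midrule
\tilde\bv_i&K_i+D_i(j)+\beta_j\eta&K_i+\md{\bv_i-\by}+\theta_i&K_i+g_i+\beta_j\eta&K_i+g_i+3\eta\\
\bu&3L+(\beta_j+1)\eta&3L&3L+(\beta_j-1)\eta&3L+2\eta\\
\bw&3L+\beta_j\eta&3L+3\eta&L+\beta_j\eta&L+3\eta\\
\bottomrule
\end{array}
\]
We check that each of these voters sees a strict increase along all steps but one.
\begin{description}
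\item[Voter $\tilde\bv_i$ owns $\bb_{i-1}\to\bb_i$.] Her distance increases along the other steps $\bb_{j-1}\to\bb_j$ by (C1) and $\beta_{j-1}<\beta_j$. It increases along $-\bb_0,\dots,-\bb_r,-\bc$ by the choice of the $\beta_j$. For small $\eta$, it increases along $\bb_r\to\bc$, $\bc\to-\bb_0$, and $-\bc\to\bb_0$ by the three inequalities in~\eqref{eq:gaps}.
\item[Voter $\bu$ owns $\bb_r\to\bc$.] Starting from $\bc$, the coefficients of $\eta$ in her row are
\[
0<\beta_0-1<\dots<\beta_r-1<2<\beta_0+1<\dots<\beta_r+1.
\]
\item[Voter $\bw$ owns $\bc\to-\bb_0$.] Starting from $-\bb_0$, her distances are
\[
L+\beta_0\eta<\dots<L+\beta_r\eta<L+3\eta<3L+\beta_0\eta<\dots<3L+\beta_r\eta<3L+3\eta.
\]
\end{description}
The isometry $\bx\mapsto-\bx$ shifts the cycle by $r+2$ positions. Hence the negatives of these voters serve as the owners of the remaining $r+2$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
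If $\C_k$ is $d$-Manhattan, then so is $\C_k^+$. Theorem~\ref{thm:upper} and Lemma~\ref{lem:rank} then give $k\le2^d$.

For the converse, it suffices to embed $\C_{2^d}$. For $d=1$ this is immediate. The single point $0$ is a flat $0$-chain in $\R$. By Lemma~\ref{lem:double} and induction, $\R^{d-1}$ contains a flat $(2^{d-1}-2)$-chain for every $d\ge2$. By Lemma~\ref{lem:close}, the cycle of length $2(2^{d-1}-2)+4=2^d$ is $d$-Manhattan.
\end{proof}

\begin{example}
The construction of Lemma~\ref{lem:close} gives the following $3$-Manhattan embedding of $\C_8$, a profile that is not $6$-Euclidean. Let
\[
\ba_1=(28,12,-46),\quad\ba_2=(12,28,-47),\quad\ba_3=(20,20,-48),\quad\ba_4=(27,19,-43),
\]
and let $\ba_{i+4}=-\ba_i$ and $\bv_{i+4}=-\bv_i$ for $i\in[4]$. The first four voters and their distances are:
\[
\begin{array}{l|rrrrrrrr}
&\ba_1&\ba_2&\ba_3&\ba_4&\ba_5&\ba_6&\ba_7&\ba_8\\\hline
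\bv_1=(12,28,26)&104&73&90&93&100&101&102&103\\
\bv_2=(20,20,34)&96&97&82&85&92&93&94&95\\
\bv_3=(40,40,43)&129&130&131&120&123&124&125&126\\
\bv_4=(-10,-10,20)&126&127&128&129&46&47&48&49
\end{array}
\]
\end{example}

\subsection{Tightness: Dimensions and Supermajorities}

Combining Theorems~\ref{thm:upper} and~\ref{thm:cycle} with Lemma~\ref{lem:rank}, we obtain the following.

\begin{corollary}\label{cor:dim}
The least $r$ such that every $d$-Manhattan profile is $r$-linear is $2^d$. The least $r$ such that every $d$-Manhattan profile is $r$-Euclidean is $2^d-1$ or $2^d$.
\end{corollary}

We turn to voting rules. A \emph{simple game} on $\mathcal V$ is a non-empty family $\W$ of non-empty subsets of $\mathcal V$ that is closed under supersets. Its members are the \emph{winning coalitions}. An alternative $a$ \emph{dominates} $b$ if the voters who prefer $a$ to $b$ form a winning coalition. The \emph{Nakamura number} $\nu(\W)$ is the least number of winning coalitions with empty intersection, or $\infty$ if there are no such coalitions. Nakamura~\cite{Nak} showed that dominance is acyclic on all profiles with $m$ alternatives if and only if $\nu(\W)>m$. On the Manhattan domain, $m$ is capped at $2^d$.

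\begin{theorem}\label{thm:nakamura}
Let $\W$ be a simple game on $\mathcal V$, and let $d\ge1$ and $m\ge2$. Consider all $d$-Manhattan profiles with voter set $\mathcal V$ and $m$ alternatives. The following are equivalent.
\begin{enumerate}
\item[(i)] Dominance is acyclic in each of these profiles.
\item[(ii)] Each of these profiles has an undominated alternative.
\item[(iii)] $\nu(\W)>\min(m,2^d)$.
\end{enumerate}
In particular, the $q$-majority relation is acyclic on all $d$-Manhattan profiles, of all sizes, if and only if $q\ge1-2^{-d}$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

Suppose that (iii) fails. Let $W_1,\dots,W_k$ be winning coalitions with empty intersection, where $2\le k\le\min(m,2^d)$. Embed $\C_k$ by Theorem~\ref{thm:cycle}, and place each voter $v\in\mathcal V$ at a point $\bv_i$ such that $v\notin W_i$. All members of $W_j$ then prefer $a_j$ to $a_{j+1}$, so every alternative of the cycle is dominated. Add $m-k$ alternatives one at a time, each so far away that every voter ranks it last. These are dominated too, so (ii) fails.

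Suppose that (i) fails. We use the count of last-ranked alternatives from~\cite[Proposition~2]{EST}, as was done for the plane in~\cite{AH}. Let $S$ be the set of alternatives on a dominance cycle, and let $S'$ consist of those that some voter ranks last within $S$. If $v$ ranks $a$ last within $S$, choose $\bu\in\{-1,1\}^d$ with $\md{\ba-\bv}=\ip{\bu}{\ba-\bv}$. Every other $b\in S$ satisfies $\ip{\bu}{\bb-\bv}\le\md{\bb-\bv}<\ip{\bu}{\ba-\bv}$, so $\bu$ determines~$a$. Hence $|S'|\le\min(m,2^d)$. For each $a\in S'$, the voters who prefer $a$ to its successor on the cycle form a winning coalition. It contains no voter who ranks $a$ last within $S$. These $|S'|$ coalitions have empty intersection, so (iii) fails.

Finally, if $q\ge1-2^{-d}$, then a coalition of more than $qn$ voters omits fewer than $n/2^d$ voters, and so $\nu>2^d$. If $q<1-2^{-d}$, then $\C_{2^d}$ has a $q$-majority cycle.
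\end{proof}

\section{Condorcet Cycles under Other $p$-Norms}\label{sec:pnorms}

In this section we show that no other $p$-norm has exponential behavior. We begin with the cases of linear growth.

\begin{proposition}\label{prop:linear}
\begin{enumerate}
\item[(i)] The cycle $\C_k$ is $d$-Max if and only if $k\le2d$.
\item[(ii)] If $p$ is an even integer, then every profile that embeds in $\R^d$ under the $p$-norm is $((p-1)d+1)$-linear.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Necessity follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:rank}. It remains to embed $\C_{2d}$, and we may assume $d\ge2$. Read all indices modulo $2d$. Define $\varphi(t)=2d-t$ and $\varphi(t+d)=-\varphi(t)$ for $0\le t<d$. For $h\in[d]$, let $f_h(\bx)=\bx[h]$ and $f_{h+d}=-f_h$, and put $\ba_j[h]=\varphi(h-j)$. Then $f_h(\ba_j)=\varphi(h-j)$ for all $h$ and~$j$.

The functions $f_i$ and $f_{i-d+1}$ involve two different coordinates. Define $\bv_i$ by $f_i(\bv_i)=-L$ and $f_{i-d+1}(\bv_i)=-L+d-1$, with all other coordinates zero. For large $L$ and $0\le t<2d$,
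\[
\|\ba_{i-t}-\bv_i\|_\infty=L+\max\{\varphi(t),\ \varphi(t-d+1)-(d-1)\}.
\]
The first term in the maximum equals $2d-t$ for $0\le t\le d-1$, and the second equals $2d-t$ for $d-1\le t\le2d-2$. Each is negative for all other $t$. So the distance strictly decreases in $t$, as required.

(ii) By the binomial theorem,
\[
\|\ba-\bv\|_p^p=\|\bv\|_p^p+\|\ba\|_p^p+\sum_{h=1}^d\sum_{t=1}^{p-1}\binom pt(-\bv[h])^{p-t}\ba[h]^t .
\]
The first term does not affect the ranking of $v$. Each of the other $(p-1)d+1$ terms is a function of $\bv$ times a function of $\ba$.
\end{proof}

\begin{theorem}\label{thm:pnorm}
Let $1<p<\infty$, where $p$ is not an even integer. Then every Condorcet cycle embeds in $\R^{\lceil p\rceil+2}$ under the $p$-norm.
\end{theorem}

\begin{proof}
The idea is that $|x-y|^p$ has different expansions for $y\ll x$ and for $y\gg x$. After we subtract finitely many product terms, a jump remains, and it can serve as the step owned by a voter. Each product term costs one coordinate.

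Let $\ell=\lceil p\rceil$ and $\gamma_h=(-1)^h\binom ph$. For $t>0$, define
\[
\kappa(t)=|1-t|^p-\sum_{h=0}^{\ell-1}\gamma_ht^{p-h}.
\]
All exponents in the sum are positive, so $\kappa(t)\to1$ as $t\to0$. For $t>1$, the binomial series gives $\kappa(t)=\sum_{h\ge\ell}\gamma_ht^{p-h}$. Hence $\kappa(t)\to\kappa_\infty$ as $t\to\infty$, where $\kappa_\infty=0$ if $p$ is not an integer and $\kappa_\infty=-1$ if $p$ is odd.

Fix $k\ge2$. For $i,j\in[k]$, put $x_i=\Lambda^{2i+1}$, $y_j=\Lambda^{2j}$, and
\[
T_{ij}=x_i^p\bigl(\kappa(y_j/x_i)+j/k\bigr).
\]
As $\Lambda\to\infty$, the bracket tends to $1+j/k$ if $j\le i$, and to $\kappa_\infty+j/k\le1$ if $j>i$. We can therefore fix $\Lambda$ such that
\begin{equation}\label{eq:T}
T_{i,i+1}<\dots<T_{ik}<T_{i1}<\dots<T_{ii}\qquad\text{for all } i\in[k].
\end{equation}
Expanding the definition gives
\[
T_{ij}=|x_i-y_j|^p-y_j^p+\sum_{h=1}^{\ell}\xi_{ih}\zeta_{jh},
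\]
where $\xi_{ih}=-\gamma_hx_i^h$ and $\zeta_{jh}=y_j^{p-h}$ for $h<\ell$, and $\xi_{i\ell}=x_i^p$ and $\zeta_{j\ell}=j/k$.

To realize the products, let $R$ be large and put $\rho=(p(p-1)R^{p-2})^{-1/2}$. As $R\to\infty$ we have $\rho/R\to0$. So for fixed $\xi,\zeta$,
\begin{equation}\label{eq:product}
(R+\rho\xi+\rho\zeta)^p-(R+\rho\xi)^p-(R+\rho\zeta)^p+R^p
=\int_0^\xi\!\!\int_0^\zeta\Bigl(1+\frac{\rho(t+t')}R\Bigr)^{p-2}dt'\,dt\ \longrightarrow\ \xi\zeta .
\end{equation}
Let $H_j=y_j^p+\sum_{h=1}^\ell(R+\rho\zeta_{jh})^p$ and $H=\max_jH_j$. Define
\[
\bv_i=(x_i,\,-\rho\xi_{i1},\dots,-\rho\xi_{i\ell},\,0),\qquad
\ba_j=\bigl(y_j,\,R+\rho\zeta_{j1},\dots,R+\rho\zeta_{j\ell},\,(H-H_j)^{1/p}\bigr).
\]
By \eqref{eq:product},
\[
\|\ba_j-\bv_i\|_p^p=T_{ij}+\Bigl(H+\sum_{h=1}^\ell\bigl((R+\rho\xi_{ih})^p-R^p\bigr)\Bigr)+o(1).
\]
The middle term does not depend on $j$. By \eqref{eq:T}, this is an embedding of $\C_k$ for large~$R$.
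\end{proof}

\begin{corollary}\label{cor:pnorm}
For $1\le p\le\infty$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $d$ there is an $r$ such that all profiles that embed in $\R^d$ under the $p$-norm are $r$-Euclidean.
\item[(ii)] For every $d$ there is a $q<1$ such that the $q$-majority relation is acyclic on all these profiles.
\item[(iii)] The exponent $p$ is $1$, $\infty$, or an even integer.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:pnorm} shows that (ii) implies (iii). Theorem~\ref{thm:upper}, Proposition~\ref{prop:linear}(ii), and Observation~\ref{obs:linear} show that (iii) implies (i).

To see that (i) implies (ii), take $q=r/(r+1)$ and suppose that an $r$-Euclidean profile has a $q$-majority cycle. For each pair $(a,b)$ on the cycle, the points closer to $\ba$ than to $\bb$ form an open half-space that contains more than $qn$ voters. Any $r+1$ of these half-spaces share a voter. By Helly's theorem, all of them share a point. The distance from this point strictly increases around the whole cycle, a contradiction.
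\end{proof}

\section{Relations to Single-Peakedness}\label{sec:sp}

We use the hereditary form of multidimensional single-peakedness~\cite{ELP}, as do Chen et al.~\cite{CNSVW}.

\begin{definition}
A profile is \emph{$D$-dimensional single-peaked} if there are $D\ge1$ linear orders of $\mathcal A$, called \emph{axes}, with the following property: whenever $b$ lies strictly between $a$ and $c$ on every axis, no voter prefers both $a$ and $c$ to $b$. A profile is \emph{single-crossing} if the voters can be ordered so that, for each pair of alternatives, the preference between them changes at most once along this order.
\end{definition}

Repeating an axis shows that the first property is preserved when $D$ grows. The axes are arbitrary and need not reflect any embedding, which is what makes lower bounds difficult.

We first record three upper bounds. Part~(ii) is the argument of~\cite{CNSVW}, stated for a general polytope. Part~(iii) is the extremal construction for de Bruijn's theorem on monotone subsequences; see~\cite{Kru}.

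\begin{proposition}\label{prop:spupper}
A profile is $D$-dimensional single-peaked if (i) it has at most $D$ voters, or (ii)~it embeds under a polyhedral norm with at most $2D$ facets, or (iii) it has at most $2^{2^{D-1}}$ alternatives.
\end{proposition}

\begin{proof}
(i) Use the rankings as axes.

(ii) For each pair $\pm\bu$ in \eqref{eq:poly}, sort the alternatives by $\ip{\bu}{\cdot}$, breaking ties arbitrarily. Let $b$ lie between $a$ and $c$ on all these axes, and let $v$ be a voter. For a suitable $\bu\in U$,
\[
\|\bb-\bv\|=\ip{\bu}{\bb-\bv}\le\max\{\ip{\bu}{\ba-\bv},\ip{\bu}{\bc-\bv}\}\le\max\{\|\ba-\bv\|,\|\bc-\bv\|\}.
\]

(iii) Let $\bu_1,\dots,\bu_t$, with $t=2^{D-1}$, be the vectors in $\{-1,1\}^D$ whose first entry is $1$. Label the alternatives by distinct words $w\in\{0,1\}^t$, place $w$ at $\sum_h2^hw_h\bu_h$, and use the coordinate orders as axes. The difference from $w$ to $w'$ has sign vector $(w'_h-w_h)\bu_h$, where $h$ is the largest index at which the words differ. If $b$ lay between $a$ and $c$ on all axes, the differences from $a$ to $b$ and from $b$ to $c$ would have the same sign vector. The same binary digit would then change twice in the same direction, which is impossible.
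\end{proof}

\subsection{A Forbidden Substructure}

Our lower bounds use profiles whose rankings cross one another like families of parallel lines in a grid.

\begin{definition}[Grid configurations]
Let $N,\beta,C$ be positive integers. A profile with $N^2$ alternatives is an \emph{$(N,\beta,C)$-grid configuration} if each voter's ranking can be cut into at most $\beta N$ intervals, called her \emph{blocks}, such that two blocks of different voters share at most $C$ alternatives.
\end{definition}

\begin{lemma}\label{lem:grid}
Let $n\ge2$, let $\beta,C$ be positive integers, and put
\[
\tau=2^{n2^{n-1}},\qquad M=4\tau^2n^4\beta^2C,\qquad N=M^n .
\]
No $(N,\beta,C)$-grid configuration with $n$ voters is $(n-1)$-dimensional single-peaked.
\end{lemma}

\begin{proof}
Suppose that such a profile is single-peaked with respect to $n-1$ axes. We will find a large set of alternatives in which two members of a typical block are always close together on some axis. There are fewer axes than voters, so two voters must use the same axis. This will squeeze too many alternatives into short intervals.

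For distinct alternatives $a,b$, let $\sgn(a,b)\in\{-1,1\}^{n-1}$ record on which axes $a$ precedes~$b$. Thus $\sgn(b,a)=-\sgn(a,b)$. For a voter $v$, put
\[
\Sigma_v(a)=\{\sgn(a,b)\mid b\succ_v a\}.
\]
This set contains no two opposite vectors. Otherwise $a$ would lie, on every axis, between two alternatives that $v$ prefers to $a$. The tuple $(\Sigma_v(a))_{v\in\mathcal V}$ takes at most $\tau$ values. Hence it has the same value $(\Sigma_v)_{v\in\mathcal V}$ on a set $X$ of at least $N^2/\tau$ alternatives.

Cut each axis into $M$ intervals, called \emph{slabs}, each with at most $2N^2/M$ alternatives. Slabs of different axes count as different, so every alternative lies in exactly $n-1$ slabs. Group the members of $X$ that lie in the same $n-1$ slabs into a \emph{cell}. There are at most $M^{n-1}$ cells. Call a block of voter $v$ \emph{exceptional} if it contains the best or the worst member, for $v$, of some cell.

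\begin{claim}\label{clm:slab}
If $a,b\in X$ lie in the same non-exceptional block, then they lie in a common slab.
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:slab}]
\renewcommand{\qedsymbol}{$\diamond$}
Suppose not. Then the cells $P\ni a$ and $Q\ni b$ lie in different slabs on every axis. So $\sgn(a',b')$ is the same vector $\sigma$ for all $a'\in P$ and $b'\in Q$. Let $v$ be the voter to whom the block belongs. Since the block is not exceptional, she ranks the best members of $P$ and $Q$ above the whole block and their worst members below it. She prefers the best member of $Q$ to the worst member of $P$, so $\sigma\in\Sigma_v$. She also prefers the best member of $P$ to the worst member of $Q$, so $-\sigma\in\Sigma_v$. This is a contradiction.
\end{proof}

We now count the members of $X$. A block is covered by the blocks of any other voter, so it has at most $\beta NC$ members. There are at most $2nM^{n-1}$ exceptional blocks. Together they contain at most
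\begin{equation}\label{eq:exceptional}
2nM^{n-1}\beta NC=\frac{2n\beta C}{M}N^2<\frac{N^2}{2\tau}
\end{equation}
alternatives.

In each block that meets $X$, choose a \emph{representative} from $X$. For a slab $S$, let $r_S$ be the number of blocks, over all voters, whose representative lies in $S$. Then $\sum_Sr_S\le n^2\beta N$.

Let $a\in X$ lie in no exceptional block. By Claim~\ref{clm:slab}, each of the $n$ blocks containing $a$ has its representative in one of the $n-1$ slabs containing $a$. So some slab $S\ni a$ contains the representatives of two of these blocks. Charge $a$ to $S$. Two blocks of different voters share at most $C$ alternatives, so the number of alternatives charged to $S$ is at most
\[
\min\Bigl\{\frac{2N^2}M,\ \frac{Cr_S^2}2\Bigr\}\le r_SN\sqrt{C/M}.
\]
Here we bounded the minimum by the geometric mean. In total, at most $n^2\beta N^2\sqrt{C/M}=N^2/(2\tau)$ alternatives are charged. Together with \eqref{eq:exceptional}, this gives $|X|<N^2/\tau$, a contradiction.
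\end{proof}

\subsection{From Manhattan to Single-Peakedness}

\begin{theorem}\label{thm:grid}
For every $n\ge2$, there is a profile $\G_n$ with $n$ voters and at most $2^{n^22^{n+2}}$ alternatives that is not $(n-1)$-dimensional single-peaked, but is single-crossing, $2$-Euclidean, and $d$-Manhattan for every $d$ with $2^{d-1}\ge n$.
\end{theorem}

\begin{proof}
Take $M$ and $N$ from Lemma~\ref{lem:grid} with $\beta=n$ and $C=1$. The alternatives are the pairs $(x,y)\in[N]^2$. Their number satisfies
\[
\log N^2=2n(2+n2^n+6\log n)\le n^22^{n+2}.
\]
Voter $j\in\{0,\dots,n-1\}$ ranks them by increasing value of
\[
f_j(x,y)=x+jy+y/N .
\]
That is, she sorts by the integer $x+jy$ and breaks ties by $y$. Take the level sets of $x+jy$ as her blocks. There are at most $nN$ of them, and blocks of different voters share at most one alternative. By Lemma~\ref{lem:grid}, the profile is not $(n-1)$-dimensional single-peaked.

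The profile is $2$-linear, and hence $2$-Euclidean. It is single-crossing because $f_j(x,y)-f_j(x',y')$ is an affine function of $j$.

Now let $2^{d-1}\ge n$. Place $(x,y)$ at the point $\ba$ with
\[
\ba[h]=2^{h-2}y\quad\text{for } h\in[d-1],\qquad\ba[d]=x+y/N+(2^{d-1}-1)y/2 .
\]
Write $j=\sum_{h=1}^{d-1}\varepsilon_h2^{h-1}$ in binary, and let $\bu_j=(2\varepsilon_1-1,\dots,2\varepsilon_{d-1}-1,1)$. Then $\ip{\bu_j}{\ba}=f_j(x,y)$. Place voter $j$ at $-L\bu_j$. For large $L$, her Manhattan distance to $\ba$ is $dL+f_j(x,y)$.
\end{proof}

\begin{corollary}\label{cor:questions}
For every $d\ge2$, some $d$-Manhattan profile is not $(2^{d-1}-1)$-dimensional single-peaked. Some single-crossing profile with three voters is not $2$-Manhattan.
\end{corollary}

\begin{proof}
Take $\G_{2^{d-1}}$ and $\G_3$, respectively. The latter is not $2$-dimensional single-peaked, so by Proposition~\ref{prop:spupper}(ii) it is not $2$-Manhattan.
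\end{proof}

The profiles $\G_n$ are large, but Proposition~\ref{prop:spupper}(iii) shows that forcing $n$ axes takes doubly exponentially many alternatives. To state the dependence on all three parameters, let $\spd(d,n,m)$ be the least $D$ such that every $d$-Manhattan profile with at most $n$ voters and at most $m$ alternatives is $D$-dimensional single-peaked.

\begin{corollary}
For $d,n\ge1$, $m\ge4$, and $\lambda=\log\log m$,
\[
\min\{2^{d-1},\,n,\,\lfloor\lambda-2\log\lambda\rfloor-2\}\ \le\ \spd(d,n,m)\ \le\ \min\{2^{d-1},\,n,\,\lceil\lambda\rceil+1\}.
\]
\end{corollary}

\begin{proof}
The upper bound is Proposition~\ref{prop:spupper}. Let $k$ be the left-hand side; we may assume $k\ge2$. Then $k\le\lambda$ and $2^{k+2}\le2^\lambda/\lambda^2$, so $\G_k$ has at most $m$ alternatives. Theorem~\ref{thm:grid} gives the claim.
\end{proof}

\subsection{From Arbitrary Norms to Single-Peakedness}

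A distant voter has almost linear preferences, given by a gradient of the norm. This lets us find grid configurations under every norm.

\begin{theorem}\label{thm:spnorm}
Let $\|\cdot\|$ be a norm on $\R^d$ and let $D\ge1$. All profiles that embed under $\|\cdot\|$ are $D$-dimensional single-peaked if and only if the unit ball is a polytope with at most $2D$ facets.
\end{theorem}

\begin{proof}
Sufficiency is Proposition~\ref{prop:spupper}(ii). For necessity, let $\Gamma$ be the set of gradients of the norm at the points where it is differentiable. The gradient $\bg$ at $\bz$ satisfies $\ip{\bg}{\bz}=\|\bz\|$ and $\ip{\bg}{\bx}\le\|\bx\|$ for all $\bx$. So all members of $\Gamma$ have dual norm one, and proportional members are equal or opposite. A convex function is differentiable on a dense set, so by continuity $\|\bx\|=\sup_{\bg\in\Gamma}\ip{\bg}{\bx}$ for all $\bx$.

Suppose that the unit ball is not a polytope with at most $2D$ facets. Then $|\Gamma|>2D$. Hence there are $n=D+1$ pairwise non-proportional gradients $\bg_1,\dots,\bg_n$, taken at points $\bz_1,\dots,\bz_n$. Choose $\bb,\bc\in\R^d$ such that the linear functions
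\[
f_j(x,y)=\ip{\bg_j}{x\bb+y\bc}
\]
are pairwise non-proportional and each is injective on $\mathbb Z^2$. This is possible because we only have to avoid the zero sets of countably many non-zero polynomials in $(\bb,\bc)$.

Consider the profile on $[N]^2$ in which voter $j$ ranks by increasing $f_j$, and take the level sets of $\lfloor f_j\rfloor$ as her blocks. There are at most $\beta N$ of them, for some $\beta$ independent of $N$. The intersection of two blocks of different voters lies in a translate of one of finitely many bounded parallelograms. So it has at most $C$ points, for some $C$ independent of $N$. With $N$ as in Lemma~\ref{lem:grid}, the profile is not $D$-dimensional single-peaked.

Finally, place $(x,y)$ at $\ba=x\bb+y\bc$ and voter $j$ at $-L\bz_j$. As $L\to\infty$,
\[
\|\ba+L\bz_j\|-L\|\bz_j\|=L\bigl(\|\bz_j+\ba/L\|-\|\bz_j\|\bigr)\longrightarrow f_j(x,y).
\]
So for large $L$ this is an embedding of the profile.
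\end{proof}

A centrally symmetric $d$-dimensional polytope with at most $2d$ facets is a parallelotope. Thus, up to a linear change of coordinates, the Max norm is the only norm on $\R^d$ whose profiles are all $d$-dimensional single-peaked.

\section{Conclusion}\label{sec:conclusion}

We compared strict Manhattan preferences with Euclidean and single-peaked preferences in a fixed dimension. Every $d$-Manhattan profile belongs to both of the other domains, in dimensions that depend only on $d$. These dimensions are governed by the $2^d$ facets of the Manhattan ball. The same number is the length of the longest Condorcet cycle, and it determines which supermajorities are acyclic.

Three questions remain open. First, is the worst-case Euclidean dimension $2^d-1$ or $2^d$? It is $2^d-1$ for $d=1$, and the first open case is whether every $2$-Manhattan profile is $3$-Euclidean. Second, for which polyhedral norms does the length of the longest Condorcet cycle equal the number of facets, as it does for the Manhattan and Max norms? Third, what is the smallest dimension in which the conclusion of Theorem~\ref{thm:pnorm} holds, and must it grow with $p$?

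\begin{thebibliography}{99}

\bibitem{AH}
G.~de Azevedo and U.~Hennebelle.
Condorcet-winning sets and peer selection in planar metric elections.
arXiv:2608.27653, 2026.

\bibitem{BGS}
S.~Barber\`a, F.~Gul, and E.~Stacchetti.
Generalized median voter schemes and committees.
\emph{Journal of Economic Theory}, 61(2):262--289, 1993.

\bibitem{BL}
A.~Bogomolnaia and J.-F.~Laslier.
Euclidean preferences.
\emph{Journal of Mathematical Economics}, 43(2):87--98, 2007.

\bibitem{CNSVW}
J.~Chen, M.~N\"ollenburg, S.~Simola, A.~Villedieu, and M.~Wallinger.
Multidimensional Manhattan preferences.
Extended version, arXiv:2201.09691. Conference version in \emph{LATIN 2022}, pages 273--289.

\bibitem{DSS}
M.~Develin, F.~Santos, and B.~Sturmfels.
On the rank of a tropical matrix.
In \emph{Combinatorial and Computational Geometry}, MSRI Publications 52, pages 213--242, 2005.

\bibitem{ELP}
E.~Elkind, M.~Lackner, and D.~Peters.
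Preference restrictions in computational social choice: A survey.
arXiv:2205.09092, 2022.

\bibitem{EST}
B.~Escoffier, O.~Spanjaard, and M.~Tydrichov\'a.
Euclidean preferences in the plane under $\ell_1$, $\ell_2$ and $\ell_\infty$ norms.
arXiv:2202.03185, 2022.

\bibitem{Gre}
J.~Greenberg.
Consistent majority rules over compact sets of alternatives.
\emph{Econometrica}, 47(3):627--636, 1979.

\bibitem{HL}
M.~Humphreys and M.~Laver.
Spatial models, cognitive metrics, and majority rule equilibria.
\emph{British Journal of Political Science}, 40(1):11--30, 2010.

\bibitem{Kru}
J.~B.~Kruskal.
Monotonic subsequences.
\emph{Proceedings of the American Mathematical Society}, 4:264--274, 1953.

\bibitem{LVS}
A.~Lassota, A.~Vetta, and B.~von Stengel.
The Condorcet dimension of metric spaces.
arXiv:2410.09201, 2024.

\bibitem{Nak}
K.~Nakamura.
The vetoers in a simple game with ordinal preferences.
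\emph{International Journal of Game Theory}, 8(1):55--61, 1979.

\bibitem{PT}
J.~Pach and G.~Tardos.
Tight lower bounds for the size of epsilon-nets.
\emph{Journal of the American Mathematical Society}, 26(3):645--658, 2013.

\bibitem{ZC}
J.~Zeitlin and C.~Coupette.
Real preferences under arbitrary norms.
arXiv:2508.09046, 2025.

\end{thebibliography}

\end{document}
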